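# Query Complexity of Active Deep Learning: Recovering Smoothed Networks of Any Fixed Depth in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning asks how few labels suffice to train a model. The answer is well understood for linear models and single neurons. Provably efficient query algorithms also exist for networks with one hidden layer, and for some ReLU networks with two. We give such an algorithm for every fixed depth and arbitrary layer widths. Take any fully connected sigmoid, tanh or Swish network, and perturb its parameters by an inverse-polynomial random amount. With high probability, the algorithm recovers the widths, weights and biases in polynomial time. For a network with $P$ parameters it uses $P$ labels, plus a polynomial overhead that depends on neither the input dimension nor the target accuracy. The labels may contain adversarial error but must be accurate to polynomially many bits. We prove that the $P$ labels and the polynomial precision are both necessary. The result is a polynomial-time counterpart of Fefferman's 1994 theorem that a generic deep tanh network is determined by its outputs.

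## 1 Introduction

When each label requires a simulation or a call to a trained model, a learner should choose its queries carefully. For linear regression in dimension $d$, the resulting query complexity is $\Theta(d/\epsilon)$ [CP19]. Chen, Song, Sun, Yin and Zhuo [CSSYZ23] asked the same question for neural networks with smooth activations such as sigmoid and Swish. They replace a network with one hidden layer by a linear family of polynomials. Their label bound is exponential in $d$, although a network of width $m$ has only $O(md)$ parameters.

Depth makes the problem much harder. Fefferman [Fef94] proved that the function computed by a generic deep tanh network determines its parameters. His proof uses the entire singular set of an analytic continuation, and it bounds neither the number of labels nor the running time. In the other direction, worst-case ReLU networks of constant depth are cryptographically hard to learn even with queries [CGKM22]. This leads to the following question.

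> *Can a deep network be learned in polynomial time from about as many labels as it has parameters?*

We answer it in the setting of smoothed analysis [ST04], for every fixed depth. Hidden layers may be wider than the input and wider than the preceding layers, and neurons may be saturated. Since the parameters themselves are recovered, the output is accurate under every distribution on the domain.

Our contributions are as follows.

- We give a polynomial-time algorithm that recovers smoothed sigmoid, tanh and Swish networks of any fixed depth. To our knowledge, no such guarantee was known for these activations even with two hidden layers.
- We place the query complexity between $P$ and $P$ plus a term independent of $d$ and of the accuracy. It is thus $(1+o(1))P$ when $d$ is large compared with that term.
- We prove that the parameter error is linear in the label error, and that polynomially many bits per label are needed.

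The model differs from that of [CSSYZ23]. We synthesize queries instead of selecting them from a pool, and the labels must be very close to those of a network. We make no agnostic claim, and the exponents of our polynomials grow with the depth.

**Roadmap.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, Section 5 explains the proof, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Related Work

**Active regression.** Nearly linear label bounds are known for agnostic single-index models [GTX+24, LT25]. These allow arbitrary labels and data, but they concern one neuron and assume that a nonconvex fitting problem can be solved.

**Learning networks from queries.** With one hidden layer, polynomial time is known for ReLU networks [CKM21] and for sums of Lipschitz ridge functions with separated directions [Liu25]. The latter result tolerates inverse-polynomial noise. Daniely and Granot [DG23] handle a class of ReLU networks with two hidden layers, under general position and width restrictions. The agnostic learner of [DKK+24] handles deep ReLU networks on Gaussian inputs in time exponential in the width. Extraction methods for deep ReLU networks [RK20, CJM20, CCH+24] and deep smooth networks [FFKR23] succeed in experiments, but their full pipelines include heuristic steps.

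**Identifiability and hardness.** The closest work is [Fef94], extended in [VB22]. We take from Fefferman the idea of continuing the network to complex inputs, where the poles of each layer accumulate at those of the preceding layer. What we add is a quantitative description of the nearest poles and a procedure that removes layers starting from the output. For ReLU networks learned from random examples, smoothing the parameters is known not to remove hardness [DSV23].

**Classical tools.** We use Hadamard's Hankel determinants [Hen74], Blaschke interpolation [Wal69], and the lattice approach to subset sum [LLL82, LO85, Fri86]. Applying Koebe's theorem away from the critical values of a polynomial is an idea from [Sma81].

## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$. The open and closed discs in $\mathbb C$ are $D(a,R)$ and $\overline D(a,R)$. The imaginary unit is $\mathrm i$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis.

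### 3.1 Smoothed networks

**Definition 3.1 (Network).** A network with $L$ hidden layers of widths $n_1,\dots,n_L$ computes
$$z^1=W^1x+b^1,\qquad z^{\ell+1}=W^{\ell+1}\phi(z^\ell)+b^{\ell+1}\quad(\ell\in[L]),\qquad f(x)=z^{L+1}\in\mathbb R .$$
The activation $\phi$ is $\tanh z$, the sigmoid $1/(1+e^{-z})$, or Swish $z/(1+e^{-z})$. The total number of weights and biases is $P$.

Permuting the neurons of a hidden layer does not change $f$. For tanh and sigmoid, one may also negate a neuron's pre-activation and compensate in the next layer. Networks related by these operations are called *equivalent*.

**Definition 3.2 (Smoothed network).** For an integer $Q\ge2$, a random network is *$Q$-smoothed* if:

- all hidden widths are at most $Q$, and all parameters lie in $[-Q,Q]$;
- the weights are independent, with densities at most $Q$;
- given the weights, the biases are independent, with densities at most $Q$.

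The input dimension $d$ is not restricted.

### 3.2 Active learning

The learner chooses $x\in[-1,1]^d$ and receives a number within $\zeta$ of $f(x)$. The error is chosen by an adversary. Running time counts bit operations. The learner knows $L$, $Q$ and $\phi$, but not the widths.

**Algorithm 1.**

1. Query $f$ on a short segment of the line $t\mathbf e_1$, and extend it to a small complex disc.
2. For $\ell=L,\dots,1$, locate poles of $z^{\ell+1}$. From them compute $W^{\ell+1}$, $b^{\ell+1}$ and the functions $z^\ell$.
3. Refine these parameters by a Newton-type iteration.
4. For each $i\ge2$, use $n_1$ further labels to find column $i$ of $W^1$.

## 4 Query Complexity of Active Deep Learning

### 4.1 Upper bound

**Theorem 4.1 (Informal version of Theorem F.2).** Suppose that:

- the depth $L$ is fixed, and $\phi$ is sigmoid, tanh or Swish;
- an adversary chooses widths at most $n$ and parameters in $[-B,B]$;
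- each parameter receives an independent uniform perturbation from $[-\sigma,\sigma]$, where $\sigma\le 1$.

Then there is $T=\mathrm{poly}(n,B,1/\sigma,1/\delta)$ for which the following holds with probability $1-\delta$. From $P+T$ labels with error at most $2^{-T}\epsilon$, Algorithm 1 recovers all parameters to within $\epsilon$, up to equivalence. It runs in time $\mathrm{poly}(d,T,\log(1/\epsilon))$.

### 4.2 Lower bounds

**Theorem 4.2 (Informal version of Theorem G.1).** The following limits hold regardless of running time.

- A learner whose parameter error is linear in the label error needs at least $P$ labels.
- If labels have error $2^{-\sqrt Q}$, recovering $Q$-smoothed networks can require $2^{\Omega(\sqrt Q)}$ labels, already when $d\le\sqrt Q$.

## 5 Overview of Techniques

**High-level approach.** Restrict the network to a line and let its coordinate $t$ be complex. For tanh, a neuron has a pole wherever its pre-activation lies in $\mathrm i\pi(\mathbb Z+\frac12)$. The first layer's poles are simple to describe, but they lie behind the singularities of all later layers. Numerical continuation past those singularities could cost exponentially many bits. We therefore work only in discs where the current function is meromorphic. Each time we remove a layer, the available disc grows.

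**The nearest pole is well behaved.** Random biases make the poles simple and separated. A random center $c$ then separates their distances from $c$. Let $\tau$ be the nearest pole of layer $\ell-1$. Every pre-activation of layer $\ell$ blows up at $\tau$, so every neuron of that layer has a string of poles converging to $\tau$. The random center ensures that these strings cross the circle through $\tau$ transversally. Half of each string therefore lies inside the circle, where $z^{\ell+1}$ is meromorphic.

**Reading a hidden layer from its poles.** Hankel determinants locate the poles inside the circle, and the residues reveal which neuron produced each one. Along one string, the hidden pre-activation changes by exactly $\mathrm i\pi$ from each pole to the next. The poles thus serve as labeled examples for a hidden neuron. Interpolating them gives that neuron's pre-activation, which is itself the output of a shallower network.

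**Reducing the number of labels.** Applying the same pole argument to a parameter derivative shows that the Jacobian of the network has smallest singular value $2^{-\mathrm{poly}}$. A fixed set of labels then suffices for every accuracy. Shifting the line in direction $\mathbf e_i$ changes only the first-layer biases, so each remaining weight costs one label.

## 6 Conclusion

Smoothed sigmoid, tanh and Swish networks of fixed depth can be recovered in polynomial time, with one label per parameter up to an overhead independent of the input dimension. Three questions remain. Can the time be polynomial in the depth? Can the overhead be reduced to $O(P)$ for all widths? Is there an analogue for activations without poles, such as ReLU and GELU?

# Appendix

**Roadmap.** Appendix A collects conventions and tools. Appendix B proves that poles are separated, and Appendix C describes the nearest ones. Appendix D removes one layer, and Appendix E bounds the Jacobian. Appendices F and G prove the two theorems.

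## A Preliminary

### A.1 Conventions

Sigmoid equals $\frac12(1+\tanh\frac z2)$ and Swish equals $\frac z2(1+\tanh\frac z2)$. Halve the hidden pre-activations and move constants into the biases. The network remains $O(Q^2)$-smoothed, and undoing this change multiplies parameter errors by $O(Q)$. So it suffices to treat
$$\phi(z)=\tanh z\quad(\nu=0),\qquad\qquad \phi(z)=z(1+\tanh z)\quad(\nu=1).$$
In both cases $\phi$ has simple poles exactly on $\Lambda=\mathrm i\pi(\mathbb Z+\frac12)$, with residue $\lambda^\nu$ at $\lambda$. Since $|\cosh z|\ge\frac2\pi\operatorname{dist}(z,\Lambda)$,
$$|\phi(z)|+|\phi'(z)|\le O(1)\,(1+|z|)\,(1+\operatorname{dist}(z,\Lambda)^{-2}).\tag{1}$$

Constants written $C$ or $O(1)$ depend only on $L$, so the algorithm may use them. Enlarging $Q$ preserves Definition 3.2, and we assume that $Q$ exceeds a suitable constant.

Appendices B–E concern the *line network* $t\mapsto f(t\mathbf e_1)$. Its first-layer weights are $w_k=W^1_{k1}$, and its parameter vector is $\theta$.

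A number is *known to $N$ bits* if we have it within $2^{-N}$. A function is known to $N$ bits on a set if we can evaluate it there to that accuracy in polynomial time. Our formulas involve polynomially many quantities of size $2^{\mathrm{poly}}$, with denominators at least $2^{-\mathrm{poly}}$. Polynomially many extra input bits therefore absorb all rounding errors.

### A.2 Tools

The first tool is a quantitative form of Hadamard's method.

**Lemma A.1 (Locating poles).** Suppose that:

- $g$ is meromorphic near $\overline D(0,R)$ and $|g|\le H$ on the boundary, where $H\ge\max(2,R)$;
- its poles in this disc are $t_1,\dots,t_M$, with $M\le H$;
- these poles are simple, with residues of modulus in $[1/H,H]$;
- consecutive terms of $0,|t_1|,\dots,|t_M|,R$ increase by at least $1/H$.

Then the poles and residues can be computed to $N$ bits in time $\mathrm{poly}(H,N)$, given $\mathrm{poly}(H,N)$ Taylor coefficients of $g$ at $0$ to $\mathrm{poly}(H,N)$ bits.

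*Proof.* Put $u_m=1/t_m$, $\beta_m=-\operatorname{Res}(g,t_m)/t_m$ and $|t_{M+1}|=R$. By the residue theorem, the Taylor coefficients satisfy $|g_n-\sum_q\beta_qu_q^n|\le HR^{-n}$.

Let $\Delta_m(n)=\det(g_{n+j+j'})_{0\le j,j'<m}$. Column $j$ of this matrix is $\sum_{q\le m}\beta_qu_q^{n+j}(u_q^{j'})_{j'}$ plus an error column with entries at most $2^{\mathrm{poly}(H)}|t_{m+1}|^{-n}$. Expand the determinant by multilinearity. Terms that repeat an index $q$ vanish. Each of the at most $(m+1)^m$ remaining terms with an error column is bounded by
$$2^{\mathrm{poly}(H)}|u_1\cdots u_m|^n\,(|t_m|/|t_{m+1}|)^n .$$
The terms without an error column sum to a Vandermonde product. Since $|u_q-u_{q'}|\ge H^{-3}$, we obtain
$$\Delta_m(n)=(1+\varepsilon_{m,n})\prod_{q\le m}\beta_qu_q^n\prod_{q<q'\le m}(u_q-u_{q'})^2,\qquad |\varepsilon_{m,n}|\le2^{\mathrm{poly}(H)}(1-H^{-2})^n .$$

The ratios $\Delta_m(n+1)/\Delta_m(n)$ give the products $u_1\cdots u_m$, and hence each $u_m$. Then $\Delta_m(n)$ gives $\beta_1\cdots\beta_m$, and hence each residue. All relative errors are at most $n2^{\mathrm{poly}(H)}(1-H^{-2})^n$. Take $n=\mathrm{poly}(H,N)$. ∎

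**Lemma A.2 (Interpolation).** Suppose that:

- $\kappa\in(0,1)$, $H\ge2$, and the nodes $t_1,\dots,t_K\in\overline D(0,1-\kappa)$ have pairwise distances at least $1/H$;
- $F$ is meromorphic near $\overline D(0,1)$, and $|F|\le H$ on the unit circle.

Put $\mathcal B(t)=\prod_j\frac{t-t_j}{1-\bar t_jt}$ and $\omega=e^{-K\kappa^2/8}$. Then the following hold.

(a) Let $\psi_j(t)=\mathcal B(t)/(\mathcal B'(t_j)(t-t_j))$. If $F$ has no pole, then for $|t|\le1-\kappa$,
$$\Big|F(t)-\sum_j\psi_j(t)F(t_j)\Big|\le H\omega/\kappa,\qquad|\psi_j(t)|\le(2H)^K/\kappa .$$

(b) Let $F$ have exactly one pole $\tau\in\overline D(0,1-\kappa)$ and no other pole in the unit disc. Assume that $\tau$ is simple, is not a node, and has residue $\rho$ with $|\rho|\ge1/H$. Put $S_m=\sum_jt_j^mF(t_j)/\mathcal B'(t_j)$. If $H^2\omega\le\frac12$, then $|S_0|\ge1$ and $|S_1/S_0-\tau|\le4H^2\omega$.

*Proof.* For $|t|\le1-\kappa$,
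$$1-\Big|\frac{t-t_j}{1-\bar t_jt}\Big|^2=\frac{(1-|t|^2)(1-|t_j|^2)}{|1-\bar t_jt|^2}\ge\frac{\kappa^2}4,$$
so $|\mathcal B(t)|\le\omega$. Also $|\mathcal B|=1$ on the unit circle, $|\mathcal B'(t_j)|\ge(2H)^{-K}$, and $|\mathcal B(t)/(t-t_j)|\le1/\kappa$.

By the residue theorem, the error in (a) equals $\frac{\mathcal B(t)}{2\pi\mathrm i}\oint\frac{F(u)\,du}{\mathcal B(u)(u-t)}$. This proves (a).

For (b), integrating $F/\mathcal B$ gives $|S_0+\rho/\mathcal B(\tau)|\le H$, so $|S_0|\ge1/(2H\omega)\ge1$. Integrating $(u-\tau)F(u)/\mathcal B(u)$ gives $|S_1-\tau S_0|\le2H$. Divide the two bounds. ∎

## B Bounds for the Poles of a Smoothed Network

### B.1 Regular points

**Definition B.1.** For $\eta\in(0,1]$, a point $t\in\mathbb C$ is *$(\ell,\eta)$-regular* if $|t|\le1/\eta$ and, successively for $j=1,\dots,\ell$, every $z^j_k(t)$ has distance at least $\eta$ from $\Lambda$. A set is regular if all its points are.

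A *pole of neuron $k$ in layer $\ell$* is a point $t$ that is $(\ell-1,\eta)$-regular for some $\eta$ and has $z^\ell_k(t)\in\Lambda$. We then call this pole *$\eta$-tame*. The set of poles of layer $\ell$ is $\mathcal P_\ell$.

**Lemma B.2.** There is $C$ such that, if $t$ is $(\ell,\eta)$-regular, then $D(t,(\eta/Q)^C)$ is $(\ell,\eta/2)$-regular. On this disc the functions $z^j_k$ with $j\le\ell+1$ are holomorphic. They and their first two derivatives are bounded by $(Q/\eta)^C$.

*Proof.* By (1), these functions are bounded by $(Q/\eta)^{O(1)}$ at every $(\ell,\eta/2)$-regular point. We induct on $\ell$. For $\ell=0$, the disc of radius $1$ is $(0,\eta/2)$-regular. For $\ell\ge1$, the case $\ell-1$ bounds the derivative of $z^\ell$. So $z^\ell$ moves by at most $\eta/2$ on a disc of radius $(\eta/Q)^{O(1)}$, and this disc is $(\ell,\eta/2)$-regular. Cauchy's estimates on the disc of half the radius bound the derivatives. ∎

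The point $0$ is $(L,1)$-regular because all pre-activations are real there. Fix a rational $r=Q^{-O(1)}\le\frac1{10}$ such that $\overline D(0,10r)$ is $(L,\frac12)$-regular. The algorithm draws $c$ uniformly from $D(0,r)$, generating digits as needed. We put
$$E=\overline D(c,2r).$$
Then $0\in E$, and every pole has distance at least $9r$ from $c$.

### B.2 Random biases separate the poles

**Lemma B.3.** Suppose that:

- $u$ is holomorphic on $D(a,2\varrho)$ with $|u|\le A$, where $A\ge2$ and $1/A\le\varrho\le1$;
- $b$ is a real random variable with density at most $Q$, and $\gamma\in(0,1)$.

Then, except with probability $O(Q\gamma\log(A/\gamma))$, every $t\in D(a,\varrho)$ with $|\operatorname{Re}u(t)+b|<\gamma$ has $|u'(t)|\ge\gamma/4$.

*Proof.* Take a Taylor polynomial $T$ of degree $O(\log(A/\gamma))$ with $|u-T|\le\gamma/8$ and $|u'-T'|\le\gamma/8$ on $D(a,\varrho)$. Let $V$ consist of $T(a)$ and the critical values of $T$. Except with the stated probability, $|\operatorname{Re}v+b|\ge4\gamma$ for all $v\in V$.

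For $t$ as in the statement, $D(T(t),2\gamma)$ then avoids $V$. So $T$ is nonconstant and has an injective inverse branch on this disc, sending $T(t)$ to $t$. This branch omits $a$, because $T(a)\in V$.

Koebe's theorem says that the image of an injective holomorphic map $\psi$ on $D(w,s)$ contains $D(\psi(w),s|\psi'(w)|/4)$. Hence $1\ge|t-a|\ge\gamma/(2|T'(t)|)$, and the claim follows. ∎

**Lemma B.4.** There is $C$ such that, with probability at least $1-1/(4Q)$, the following hold for all $\ell\in[L]$, all $\eta$, and all $(\ell-1,\eta)$-regular $t$.

(a) If $t\in\mathcal P_\ell$, then $t$ is a pole of exactly one neuron $k$, and $|(z^\ell_k)'(t)|\ge(\eta/Q)^C$. No other point of $\mathcal P_\ell$ lies within $(\eta/Q)^C$ of $t$.

(b) If $\operatorname{dist}(t,\mathcal P_\ell)\ge\eta$, then $t$ is $(\ell,(\eta/Q)^C)$-regular.

*Proof.* It suffices to treat $\eta\in\{1,\frac12,\frac14,\dots\}$. Write $z_k=z^\ell_k$, and condition on the weights and on the biases of earlier layers. By Lemma B.2, the $(\ell-1,\eta)$-regular set is covered by $(Q/\eta)^{O(1)}$ discs on which Lemma B.3 applies to $u=z_k-b^\ell_k$, with $A=(Q/\eta)^{O(1)}$.

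Take $\gamma=(\eta/Q)^{C_1}$ with $C_1$ large. The failure probabilities, summed over discs, neurons and $\eta$, are at most $1/(8Q)$. As $\Lambda\subset\mathrm i\mathbb R$, we get at every $(\ell-1,\eta)$-regular point
$$\operatorname{dist}(z_k(t),\Lambda)<\gamma\quad\Longrightarrow\quad|z_k'(t)|\ge\gamma/4.\tag{2}$$

Suppose $|z_k'(t)|\ge\gamma/4$. By Lemma B.2 there is $\varrho=(\eta/Q)^{O(1)}\le\eta$ such that $|z_k'-z_k'(t)|\le\gamma/8$ and $|z_k-z_k(t)|<1$ on $\overline D(t,\varrho)$. So $z_k$ is injective there, and by Rouché's theorem the image of $D(t,\varrho)$ contains $D(z_k(t),\gamma\varrho/8)$.

This has two consequences. A point with $\operatorname{dist}(t,\mathcal P_\ell)\ge\eta$ has $\operatorname{dist}(z_k(t),\Lambda)\ge\gamma\varrho/8$, which proves (b). Also, an $\eta$-tame pole of neuron $k$ is $\varrho$-far from that neuron's other poles. In particular, the neuron has at most $(Q/\eta)^{O(1)}$ such poles.

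Now let $k'\ne k$. The poles of neuron $k$, and the validity of (2) for it, do not depend on $b^\ell_{k'}$. At each such pole, $|\operatorname{Re}z_{k'}|<\gamma'$ has probability at most $2Q\gamma'$. Take $\gamma'=(\eta/Q)^{C_2}$ with $C_2$ large, so that a union bound costs at most $1/(8Q)$. The derivative bound of Lemma B.2 then keeps the poles of neuron $k'$ at distance $(\eta/Q)^{O(1)}$. This proves (a). ∎

At a pole $t$ of neuron $k$ in layer $\ell$, the function $\phi(z^\ell_k)$ has residue
$$\rho(t)=z^\ell_k(t)^\nu/(z^\ell_k)'(t).$$
If $t$ is $\eta$-tame, then $(\eta/Q)^{O(1)}\le|\rho(t)|\le(Q/\eta)^{O(1)}$.

### B.3 The center and the weights

**Lemma B.5.** Assume the conclusion of Lemma B.4. There is $C$ such that, with probability at least $1-1/(4Q)$ over $c$, for every $\eta$ and all $\eta$-tame poles $t,t'$ of any layers,
$$\big||t-c|-|t'-c|\big|\ge(\eta/Q)^C\quad(t\neq t'),\qquad\Big|\operatorname{Im}\frac{\rho(t)}{t-c}\Big|\ge(\eta/Q)^C .$$

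*Proof.* Distinct $\eta$-tame poles are $(\eta/Q)^{O(1)}$-separated. Within a layer this is Lemma B.4. Across layers it is Lemma B.2, applied at the pole of the later layer. So there are at most $(Q/\eta)^{O(1)}$ of them.

The functions $|t-c|^2-|t'-c|^2$ and $\operatorname{Im}(\rho(t)\overline{(t-c)})$ are affine in $c\in\mathbb R^2$. Their gradients have norms $2|t-t'|$ and $|\rho(t)|$. An affine function with gradient norm $G$ has modulus below $\gamma$ with probability at most $2\gamma/(Gr)$. Take $\gamma$ to be a large power of $\eta/Q$, and sum over poles and dyadic $\eta$. The claim follows because $|t-c|$ and $|t'-c|$ are at most $2/\eta$. ∎

**Fact B.6.** There is $C$ such that, with probability at least $1-1/(4Q)$, the line network satisfies the following for all $\ell,j,p$.

- (W1) Every weight has modulus at least $Q^{-C}$.
- (W2) The numbers $W^{\ell+1}_{jk}(W^\ell_{kp})^{\nu-1}$, $k\in[n_\ell]$, are $Q^{-C}$-separated.
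- (W3) The numbers $b^1_k/w_k$ are $Q^{-C}$-separated.
- (W4) Every nonzero integer vector $m$ with $\|m\|_\infty\le4^Q$ has $|\sum_km_kW^{\ell+1}_{jk}W^\ell_{kp}|\ge2^{-Q^3}$.

*Proof.* Conditioned on all but one suitable variable, each quantity to be bounded has density $Q^{O(1)}$. For (W4), this uses (W1) for $W^\ell$. Take a union bound, noting that there are at most $2^{3Q^2}$ vectors $m$. ∎

The *good event* is that the conclusions of Lemmas B.4 and B.5 and Fact B.6 all hold. It has probability at least $1-1/Q$ and is unchanged by passing to an equivalent network. We assume it in Appendices C–E, which are deterministic.

## C Geometry of the Nearest Poles

**Definition C.1.** Layer $\ell$ is *exposed* if there are $\tau\in\mathcal P_\ell$ and $\kappa=Q^{-O(1)}$ with the following property. For $R=|\tau-c|$, the disc $\overline D(c,R+4\kappa)$ is $(\ell-1,\kappa)$-regular and contains no other point of $\mathcal P_\ell$.

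**Lemma C.2 (Strings of poles).** Suppose that:

- $2\le\ell\le L$, and layer $\ell-1$ is exposed with data $\tau,R,\kappa$;
- $\tau$ is a pole of neuron $p$ in that layer.

Write $z_k=z^\ell_k$, $\rho_k=W^\ell_{kp}\rho(\tau)$ and $h(t)=R-|t-c|$. Then there are $A,A'=Q^{O(1)}$ with the following properties.

(a) On $\overline D(c,R+3\kappa)$ we have $z_k(t)=\rho_k/(t-\tau)+s_k(t)$, with $s_k$ holomorphic, $|s_k|\le A$ and $1/A\le|\rho_k|\le A$. Points of this disc at distance at least $\eta$ from $\tau$ are $(\ell-1,(\eta/Q)^{O(1)})$-regular. Also $|s_k'|\le A$ on $\overline D(c,R+2\kappa)$.

(b) There are signs $\chi_k$ such that, for real $y\ge A$, the equation $\chi_kz_k(t)=\mathrm iy$ has exactly one solution $\xi_k(y)$ in $D(c,R)$. The function $h(\xi_k(y))$ is strictly decreasing and lies in $[1/(Ay),A/y]$.

(c) The set $\mathcal P_\ell\cap D(c,R)$ can be listed as $t_1,t_2,\dots$ by strictly increasing distance from $c$, and $h(t_m)\ge1/(A'm)$. For $m\ge A'$, the pole $t_m$ has the form $\xi_k(y)$, and $h(t_m)\le|t_m-\tau|\le A'/m$.

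*Proof.* (a) The regularity statement follows from Lemma B.4(b). The only singularity of $z_k$ in the disc is the simple pole $\tau$. Its residue $\rho_k$ is bounded above and below by (W1) and the tameness of $\tau$. On the boundary circle, $z_k$ is bounded by $Q^{O(1)}$. The maximum principle and Cauchy's estimate now bound $s_k$ and $s_k'$.

(b) Let $y$ be real, with $|y|$ above a large power of $Q$. The equation $z_k(t)=\mathrm iy$ reads
$$\mathrm iy(t-\tau)=\rho_k+(t-\tau)s_k(t).$$
By Rouché's theorem it has exactly one solution $\xi(y)$ in $D(c,R+3\kappa)$. Up to relative errors $Q^{O(1)}/|y|$, we have
$$\xi-\tau\approx\frac{\rho_k}{\mathrm iy},\qquad z_k'(\xi)\approx\frac{y^2}{\rho_k},\qquad\xi'(y)\approx\frac{\mathrm i\rho_k}{y^2},$$
where the first relation follows from the equation, the second from (a), and the third from implicit differentiation. Hence
$$\frac{d}{dy}|\xi-c|=|\xi-c|\operatorname{Re}\frac{\xi'}{\xi-c}=\frac{\alpha_k}{y^2}+O\Big(\frac{Q^{O(1)}}{|y|^3}\Big),\qquad\alpha_k=-R\operatorname{Im}\frac{\rho_k}{\tau-c}.$$

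The weight $W^\ell_{kp}$ is real, so Lemma B.5 and (W1) give $Q^{-O(1)}\le|\alpha_k|\le Q^{O(1)}$. The first term therefore dominates. Integrating from infinity shows that $h(\xi(y))$ is within a factor of two of $\alpha_k/y$. Thus $\xi(y)\in D(c,R)$ exactly when $y$ has the sign of $\alpha_k$. Set $\chi_k=\operatorname{sign}\alpha_k$ and $\xi_k(y)=\xi(\chi_ky)$.

(c) Consider a pole $t\in D(c,R)$ of neuron $k$. If $|z_k(t)|\ge A$, the proof of (b) shows that $t=\xi_k(y)$ with $y\in\pi(\mathbb Z+\frac12)$, and that $|t-\tau|\le Q^{O(1)}h(t)$. Otherwise (a) gives $|t-\tau|\ge Q^{-O(1)}$, so $t$ is $Q^{-O(1)}$-tame. There are at most $Q^{O(1)}$ poles of this second kind. Each has $h(t)\ge Q^{-O(1)}$, by Lemma B.5 applied to $t$ and $\tau$.

By (b), at most $Q^{O(1)}/\eta$ poles have $h\ge\eta$. So the poles can be listed, and $h(t_m)\le Q^{O(1)}/m$. Lemma B.5 excludes ties. For $m\ge Q^{O(1)}$, this bound forces $t_m$ to be of the first kind. Finally, the first $m$ poles on one string all have $h\ge Q^{-O(1)}/m$, which gives the lower bound. ∎

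**Lemma C.3.** Every layer is exposed.

*Proof.* We induct on $\ell$. It suffices to find $t\in\mathcal P_\ell$ and $s=Q^{-O(1)}$ such that $\overline D(c,|t-c|+s)$ is $(\ell-1,s)$-regular. Indeed, all points of $\mathcal P_\ell$ in that disc are then $s$-tame, and Lemma B.5 separates the nearest one from the rest.

For $\ell=1$, take $t=(\mathrm i\pi/2-b^1_1)/w_1$, which has modulus $Q^{O(1)}$ by (W1). For $\ell\ge2$, take $t_1$ from Lemma C.2(c) and apply Lemma C.2(a). ∎

For $\ell=1$ we also list $\mathcal P_1$ as $t_1,t_2,\dots$ by distance from $c$.

**Lemma C.4.** Let $\ell\in[L]$, $M\ge1$ and $R_M=\frac12(|t_M-c|+|t_{M+1}-c|)$. For some $\eta=(QM)^{-O(1)}$, the disc $\overline D(c,R_M)$ is $(\ell-1,\eta)$-regular and its boundary is $(\ell,\eta)$-regular. Each function $z^{\ell+1}_j(c+\cdot)$ satisfies the hypotheses of Lemma A.1, with radius $R_M$, poles $t_1-c,\dots,t_M-c$, and $H=(QM)^{O(1)}$.

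*Proof.* The disc $\overline D(c,|t_{M+1}-c|)$ is $(\ell-1,(QM)^{-O(1)})$-regular. For $\ell=1$ this holds because $|t_m|\le mQ^{O(1)}$. For $\ell\ge2$ it follows from Lemma C.2(a) and (c). Lemma B.5 gives the gaps between distances. Lemma B.4(b) gives the regularity of the boundary, and Lemma B.2 bounds $z^{\ell+1}_j$ there. At a pole $t_m$ of neuron $k$, the residue is $W^{\ell+1}_{jk}\rho(t_m)$, which is bounded above and below as required. ∎

## D Recovery Guarantee on a Line

**Lemma D.1 (Removing one layer).** Suppose that:

- $\ell\in[L]$ and $N\ge1$;
- every $z^{\ell+1}_j$ is known on $E$ to $(QN)^C$ bits, for a large enough $C$.

Then in time $(QN)^{O(1)}$ we find $n_\ell$. We also obtain $W^{\ell+1}$, $b^{\ell+1}$ and the functions $z^\ell_k$ on $E$ to $N$ bits, up to the symmetries of layer $\ell$.

*Proof.* Write $z_k=z^\ell_k$, $g=z^{\ell+1}_1$ and $a_k=W^{\ell+1}_{1k}$.

**Step 1: poles and residues.** Each $z^{\ell+1}_j$ is holomorphic and bounded by $Q^{O(1)}$ on $D(c,9r)$. The $m$-point trapezoid rule on the boundary of $E$ gives its $n$-th Taylor coefficient at $c$, for $n<m$. The error is at most $(2r)^{-n}$ times the sum of $Q^{O(1)}4^{-m}$ and the input error. By Lemmas A.1 and C.4, we can therefore compute any polynomial number of the poles $t_m$, and the residues of all $z_j^{\ell+1}$ there, to any polynomial number of bits.

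**Step 2: the case $\ell=1$.** The poles of neuron $k$ are $(\lambda-b^1_k)/w_k$ for $\lambda\in\Lambda$. The first $Q^{O(1)}$ poles include those with $\lambda=\pm\mathrm i\pi/2$, for every $k$. By (W3), their real parts $-b^1_k/w_k$ sort them by neuron. The least positive imaginary part in group $k$ is $\pi/(2|w_k|)$. This gives $\chi_kz_k$, where now $\chi_k=\operatorname{sign}w_k$. Continue with Step 5.

**Step 3: sorting the poles when $\ell\ge2$.** Use the notation of Lemma C.2. Let $K$ be a large power of $QN$, let $J$ be a large power of $QK$, and compute the first $M=J^3$ poles. Consider the window $J\le m\le J^2$. In this window,
$$\frac1{A'J^2}\le|t_m-\tau|\le\frac{A'}J,\qquad\text{while}\qquad|t_M-\tau|\le\frac{A'}{J^3}.$$
If $t_m$ belongs to neuron $k$, then $\operatorname{Res}(g,t_m)=a_kz_k(t_m)^\nu/z_k'(t_m)$. Lemma C.2(a) therefore gives
$$-\frac{\operatorname{Res}(g,t_m)}{(t_m-t_M)^{2-\nu}}=a_k\rho_k^{\nu-1}+O\big(Q^{O(1)}/J\big).$$
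By (W2), the numbers $a_k\rho_k^{\nu-1}$ are $Q^{-O(1)}$-separated. Clustering the left sides thus sorts the window by neuron.

The window contains every pole $\xi_k(y)$ with $AA'J\le y\le J^2/(AA')$. So there are exactly $n_\ell$ clusters, each with at least $K^2$ poles. By the monotonicity in Lemma C.2(b), cluster $k$ consists, in order, of
$$\xi_k(y_k),\quad\xi_k(y_k+\pi),\quad\xi_k(y_k+2\pi),\quad\dots$$
for some unknown $y_k\le AA'J^2$.

**Step 4: interpolation.** The function $Z_k=\chi_kz_k-\mathrm iy_k$ takes the known values $0,\mathrm i\pi,2\mathrm i\pi,\dots$ at these points. From $|t_M-c|$, compute a radius $R'\in[R+\kappa,R+3\kappa]$, and rescale $D(c,R')$ to the unit disc. Lemma A.2 applies with margin $\kappa/R'\ge Q^{-O(1)}$ and $H=(QK)^{O(1)}$.

Part (b), with $K^2$ nodes, gives $\tau$ with error $H^{O(1)}\exp(-K^2/Q^{O(1)})$. Next apply part (a) to the holomorphic function $(t-\tau)Z_k(t)$, using only $K$ nodes. This amplifies the error in $\tau$ by at most $H^{O(K)}$. For $K$ large we obtain $(t-\tau)Z_k(t)$ on $\overline D(c,R)$ with error
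$$H^{O(1)}\exp(-K/Q^{O(1)}).\tag{3}$$
Since $z_k(0)$ is real, $\chi_kz_k=Z_k-\mathrm i\operatorname{Im}Z_k(0)$. We therefore know $\chi_kz_k$, with error of the form (3), on $E$ and on a disc of radius $H^{-O(1)}$ around each node. Difference quotients give its derivative at the nodes, again with error of the form (3). The choice of $K$ makes these errors smaller than $2^{-N}$.

**Step 5: weights and biases.** At a computed pole $t$ of neuron $k$,
$$W^{\ell+1}_{jk}=\operatorname{Res}(z^{\ell+1}_j,t)\,z_k'(t)/z_k(t)^\nu .$$
For tanh, pass to the equivalent network with pre-activations $\chi_kz_k$. The right side is then known. For Swish, $z_k'/z_k$ does not depend on $\chi_k$, so the weights are again known, and Step 6 supplies the signs. In both cases $b^{\ell+1}=z^{\ell+1}(0)-W^{\ell+1}\phi(z^\ell(0))$.

**Step 6: signs for Swish.** Run the preceding steps with polynomially larger $N$. Since $z\tanh z$ is even, we know on $E$ the function
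$$q=g-\sum_ka_kz_k\tanh z_k=b^{\ell+1}_1+\sum_ka_kz_k .$$
For $\ell\ge2$, Lemma A.2(a) with nodes in $E$ evaluates $(t-\tau)q(t)$ at $\tau$. The value is $\sum_ka_k\rho_k$. Step 4 gives each $\chi_k\rho_k$. For $\ell=1$, put $\rho_k=w_k$ and $p=1$, and read the same quantities from slopes. Dividing by $\chi_1\rho_1$, we know real numbers
$$x_k=\frac{a_k\chi_k\rho_k}{\chi_1\rho_1}=\pm\frac{a_kW^\ell_{kp}}{W^\ell_{1p}},\qquad x_0=-\sum_k\chi_kx_k .$$

Let $n=n_\ell$, and let $X_k$ be an integer within $1$ of $2^{2Q^3}x_k$. The lattice $\{(m,\sum_{k=0}^nm_kX_k):m\in\mathbb Z^{n+1}\}$ contains a vector of norm at most $2(n+1)$, given by $m=(1,\chi)$.

In a lattice of rank $n+1$, the LLL algorithm finds in polynomial time a nonzero vector at most $2^{n/2}$ times longer than the shortest [LLL82]. For its output, the integers $m_k-m_0\chi_k$ have modulus at most $4^Q$, and
$$\Big|\sum_{k\ge1}(m_k-m_0\chi_k)x_k\Big|\le(n+2)\,4^Q\,2^{-2Q^3}<2^{-Q^3}/Q .$$
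By (W4), they all vanish. Hence $m_0\ne0$ and $\chi_k=m_k/m_0$. ∎

**Lemma D.2.** For every $N$ there is $K=(QN)^{O(1)}$ with the following property. Given the line network's values at $r/K,2r/K,\dots,r$ to $(QN)^{O(1)}$ bits, we recover its widths and $\theta$ to $N$ bits, up to equivalence, in time $(QN)^{O(1)}$.

*Proof.* Lemma A.2(a) on $D(0,10r)$ gives $z^{L+1}$ on $E$. Apply Lemma D.1 for $\ell=L,\dots,1$, and read $w_k$ and $b^1_k$ from $z^1_k$. The required precision is a composition of $L+1$ polynomials. ∎

## E Bound for the Jacobian

**Lemma E.1.** There are $K=Q^{O(1)}$ and $\mu=2^{-Q^{O(1)}}$ with the following property. Let $F(\theta)\in\mathbb R^K$ list the line network's values at $r/K,\dots,r$. Then $\|DF(\theta)v\|\ge\mu$ for every unit vector $v$.

*Proof.* A dot denotes the parameter derivative in direction $v$, so
$$\dot z^{\ell+1}_j=\sum_kW^{\ell+1}_{jk}\phi'(z^\ell_k)\dot z^\ell_k+\sum_k\dot W^{\ell+1}_{jk}\phi(z^\ell_k)+\dot b^{\ell+1}_j.\tag{4}$$
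By (1) and induction, $\dot z^{\ell+1}_j$ is holomorphic near $(\ell,\eta)$-regular points and is bounded at them by $(Q/\eta)^{O(1)}$.

Put $X_\ell=\max_k\sup_E|\dot z^\ell_k|$. Say that $X$ *controls* $Y$ if, for every $N$, there is $N'=(QN)^{O(1)}$ such that $X\le2^{-N'}$ implies $Y\le2^{-N}$. This relation is transitive.

We use the following observation. Let $G$ be meromorphic near the disc of Lemma C.4 and bounded by $(QM)^{O(1)}$ on its boundary. Suppose its only poles are among $t_1,\dots,t_M$ and have order at most $q\in\{1,2\}$. If $\sup_E|G|\le2^{-N'}$, then for some $H=(QM)^{O(1)}$,
$$\Big|\lim_{t\to t_m}(t-t_m)^qG(t)\Big|\le2^{H-N'/H}\qquad(m\le M).\tag{5}$$
To see this, apply the three-circles theorem to $G(t)\prod_m(t-t_m)^q$ with radii $2r$ and $R_M$. The poles have distance $(QM)^{-O(1)}$ from one another and from the outer circle.

*First, $X_{\ell+1}$ controls $X_\ell$.* Take $G=\dot z^{\ell+1}_1$ and $q=2$. At a pole $t_m$ of neuron $k$, the limit in (5) equals
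$$-W^{\ell+1}_{1k}\,z^\ell_k(t_m)^\nu\,\dot z^\ell_k(t_m)\big/(z^\ell_k)'(t_m)^2 .$$
So $|\dot z^\ell_k(t_m)|$ obeys a bound of the form (5). For $\ell=1$, the function $\dot z^1_k$ is affine, and two poles suffice. For $\ell\ge2$, equation (4) and Lemma C.2(a) show that $(t-\tau)^2\dot z^\ell_k$ is holomorphic and bounded by $Q^{O(1)}$ on $\overline D(c,R+3\kappa)$. Choose $M=(QN)^{O(1)}$ so that each neuron has enough poles to make the error in Lemma A.2(a) at most $r^22^{-N}$. Then choose $N'$ to make the interpolating sum equally small. Since $|t-\tau|\ge7r$ on $E$, the claim follows.

*Second, $X_{\ell+1}$ controls the entries of $\dot W^{\ell+1}$ and $\dot b^{\ell+1}$.* By (4) and the first claim, it controls the supremum on $E$ of
$$G=\sum_k\dot W^{\ell+1}_{jk}\phi(z^\ell_k)+\dot b^{\ell+1}_j .$$
The residue of $G$ at a pole $t_m$ of neuron $k$ is $\dot W^{\ell+1}_{jk}\rho(t_m)$. Apply (5) with $q=1$ and with $M=Q^{O(1)}$ large enough to include every neuron. Evaluation at $0$ then handles $\dot b^{\ell+1}_j$.

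Finally, $X_1$ controls $\dot w_k$ and $\dot b^1_k$. Thus $X_{L+1}$ controls $\|v\|_\infty$, which is at least $Q^{-O(1)}$. It follows that $X_{L+1}\ge2^{-Q^{O(1)}}$. Apply Lemma A.2(a) to $\dot z^{L+1}$ on $D(0,10r)$, with $K=Q^{O(1)}$ making the error less than half this lower bound. Some node must then have $|\dot z^{L+1}|\ge2^{-Q^{O(1)}}$. ∎

## F Results for Active Deep Learning

**Lemma F.1 (Refinement).** Let $0<\mu\le1\le H$. Suppose that:

- $\|D^2F\|\le H$ within distance $1$ of $\theta$, and $\|\theta_0-\theta\|\le\mu/(4H)$;
- a matrix $\widetilde J$ of full column rank has $\sigma_{\min}(\widetilde J)\ge\mu/2$ and $\|\widetilde J-DF(\theta)\|\le\mu/8$;
- in iteration $m$ we have a vector $y_m$ within $\zeta\le\mu^2/(16H)$ of $F(\theta)-F(\theta_m)$.

Then the iteration $\theta_{m+1}=\theta_m+\widetilde J^+y_m$ satisfies $\|\theta_m-\theta\|\le2^{-m}+4\zeta/\mu$.

*Proof.* Let $\delta_m=\|\theta_m-\theta\|$. If $\delta_m\le\mu/(4H)$, then
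$$\delta_{m+1}\le\frac2\mu\Big(\frac\mu8\delta_m+\frac H2\delta_m^2+\zeta\Big)\le\frac{\delta_m}2+\frac{2\zeta}\mu\le\frac\mu{4H},$$
where the first step uses $\widetilde J^+\widetilde J=I$ and Taylor's theorem, and the other two use the bounds on $\delta_m$ and $\zeta$. The claim follows by induction. ∎

**Theorem F.2 (Formal version of Theorem 4.1).** For every $L$ there are a constant $C$ and a randomized algorithm with the following guarantee. Suppose that:

- $f$ is a $Q$-smoothed sigmoid, tanh or Swish network on $\mathbb R^d$, with $L$ hidden layers and $P$ parameters;
- $\epsilon\in(0,\frac12]$, and every label has error at most $2^{-Q^C}\epsilon$.

Then the following hold with probability at least $1-1/Q$ over the network and the algorithm.

- The algorithm makes at most $(d-1)n_1+Q^C\le P+Q^C$ queries, in two rounds, all in the unit ball.
- It runs in time $(dQ\log(2/\epsilon))^C$.
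- It outputs the correct widths, and parameters that are each within $\epsilon$ of those of a network equivalent to $f$.
- The output network $\widetilde f$ satisfies $|\widetilde f(x)-f(x)|\le dQ^C\epsilon$ for all $x\in[-1,1]^d$.

*Proof.* Assume the good event, and take $F,K,\mu$ from Lemma E.1. On the real line, $\phi'$ and $\phi''$ are bounded. So some $H=Q^{O(1)}$ bounds the first two derivatives of $F$ within distance $2$ of $\theta$. Put
$$\mu_1=(\mu/(4KH))^Q=2^{-Q^{O(1)}} .$$

For $i\ge2$ and $s>0$, the function $t\mapsto f(t\mathbf e_1+s\mathbf e_i)$ is the line network with $b^1$ replaced by $b^1+sW^1\mathbf e_i$. Call its parameter vector $\theta^{(i)}$. Fix $s=2^{-Q^{O(1)}}\le\frac12$ small enough that $\|\theta^{(i)}-\theta\|\le\mu_1/(32H)$ for all $i$.

**First round.** Query the $K$ nodes of Lemma E.1, and the nodes of Lemma D.2 for a suitable $N=Q^{O(1)}$. This takes $Q^{O(1)}$ labels. After passing to an equivalent network, Lemma D.2 gives $\theta_0$ with $\|\theta_0-\theta\|\le\mu_1/(32H)$.

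Let $\widetilde J$ be $DF(\theta_0)$, rounded to within $\mu_1/32$. It is within $\mu_1/8$ of $DF(\theta)$ and of every $DF(\theta^{(i)})$. By Lemmas E.1 and F.1, $Q^{O(1)}+O(\log(1/\epsilon))$ iterations recover $\theta$ with error at most $2^{Q^{O(1)}}\cdot2^{-Q^C}\epsilon$. The exponent in the amplification factor does not depend on $C$.

**Choosing $n_1$ nodes.** Restrict $\widetilde J$ to the $n_1$ columns that correspond to $b^1$. This block has smallest singular value at least $\mu/2$. Select $n_1$ rows greedily, each time taking the row farthest from the span of those already selected. Testing the block on a unit vector orthogonal to that span shows that the distance is at least $\mu/(2\sqrt K)$. The selected square matrix has norm at most $2H$ and determinant of modulus at least $(\mu/(2\sqrt K))^{n_1}$. Its smallest singular value is therefore at least $\mu_1$.

**Second round.** For each $i\ge2$, query $t\mathbf e_1+s\mathbf e_i$ at the $n_1$ selected nodes. Apply Lemma F.1, with $\mu_1$ in place of $\mu$, to the map from the first-layer biases to these $n_1$ values. The other parameters are known from the first round, and we count their error as part of $\zeta$. We obtain $b^1+sW^1\mathbf e_i$, and hence $W^1\mathbf e_i$.

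The total amplification of the label error, including the division by $s$, is $2^{Q^{O(1)}}$. For $C$ large, every parameter is thus within $\epsilon$. The last assertion follows by propagating the parameter errors through the $L+1$ layers, since $\phi$ is Lipschitz on $\mathbb R$. ∎

The proof uses no randomness in columns $2,\dots,d$ of $W^1$. Their entries may be arbitrary numbers in $[-Q,Q]$.

## G Lower Bounds

**Theorem G.1 (Formal version of Theorem 4.2).** Consider adaptive randomized learners in the model of Section 3.2 that recover the parameters, up to equivalence, with probability at least $\frac12$.

(a) Fix an architecture, and draw its $P$ parameters uniformly from $[-1,1]$. Suppose there are $m$ and $\lambda>0$ such that, for every $\epsilon$, accuracy $\epsilon$ is reached from $m$ labels with error $\lambda\epsilon$. Then $m\ge P$.

(b) Let $Q=9d^2$. A learner that reaches accuracy $\frac12$ on every $Q$-smoothed tanh network with one hidden neuron, from labels with error $2^{-\sqrt Q}$, needs at least $2^{d-1}-2$ labels.

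*Proof.* (a) Round each label to a multiple of $\lambda\epsilon$, and fix the learner's random choices. Labels are bounded on the cube, so there are $O(\epsilon^{-m})$ transcripts. The symmetry group is finite, so each output is correct on a parameter set of measure $O(\epsilon^P)$. The constants here do not depend on $\epsilon$. The success probability is $O(\epsilon^{P-m})$, and letting $\epsilon\to0$ gives $m\ge P$.

(b) For $u\in\{-1,1\}^d$, let
$$f_u(x)=a\tanh\big(8d\,(u^\top x-d+\tfrac12)+\xi^\top x+\xi_0\big)+b .$$
Here $a$ is uniform in $[1,2]$, and $b,\xi_0,\dots,\xi_d$ are uniform in $[-1,1]$, all independently. For each $u$ this network is $Q$-smoothed.

If $x\in[-1,1]^d$ lies outside the open orthant containing $u$, then $u^\top x\le d-1$. The argument of $\tanh$ is then at most $-2d$, so
$$|f_u(x)-(b-a)|\le4e^{-4d}\le2^{-\sqrt Q}.$$
The adversary answers $b-a$ to every such query.

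Now draw $u$ uniformly. The run in which all answers equal $b-a$ is independent of $u$. With $m$ queries it visits at most $m$ open orthants, and its output is correct for at most two values of $u$. The success probability is therefore at most $(m+2)2^{-d}$. ∎
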